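\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[left=3.25cm,right=3.25cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}[condition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{proposition}[condition]{Proposition}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\De}{\Delta}
\newcommand{\Om}{\Omega}
\newcommand{\tols}{\stackrel{\mathcal L-(s)}{\longrightarrow}}
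\newcommand{\tol}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\pn}{\stackrel{\P}{\longrightarrow}}

\begin{document}

\title{Short proofs for jump regression with proportional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the jump regression model $\De Y_t=(\be+\eta_t)\De Z_t$ the slope $\be$ can be estimated by averaging ratios of large increments. Vetter and Yu (2026) obtained two central limit theorems for this estimator, one for a stable subordinator $Z$ on a fixed interval and one for compound Poisson jumps on a growing interval. We give short proofs of both. On a fixed interval the path of $Z$ is treated as known at time zero, which turns the leading error into a single Brownian integral. On a growing interval the estimator is compared path by path with the sample mean of the noise, and a first moment bound controls the difference. The original assumptions on the regularity of the volatility and on the smoothness and symmetry of the jump distribution are not needed.
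\end{abstract}

\medskip
\textit{Keywords and Phrases:} Enlargement of filtration, high-frequency data, jump regression, stable convergence, threshold estimator

\smallskip
\textit{AMS Subject Classification:} 60F05, 62F12, 62M09

\section{Introduction}

How strongly one process reacts to the jumps of another is a basic question in the statistics of high-frequency data, for instance when an asset price $Y$ is exposed to a market factor $Z$. \cite{todbol2010} estimate separate slopes for the continuous and the discontinuous movements of $Z$, and \cite{lietal2017} develop inference for an exact linear relation between the jumps.

This paper is concerned with the work of \cite{vetyu2026}, who let the slope fluctuate from one jump to the next:
\begin{align}\label{model}
\De Y_t=(\be+\eta_t)\De Z_t
\end{align}
with centred i.i.d.\ noise $\eta$. Their estimator averages the ratio of the increments of $Y$ and $Z$ over the intervals on which $Z$ moves by more than a threshold. Its error is asymptotically mixed normal over a finite time horizon (their Theorem 3.4) and asymptotically normal over an infinite one (their Theorem 3.8). These two statements form the main result of their paper, and we prove both.

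The original proofs are the only ones we know of. For the finite horizon they use the asymptotics of the stable density, a martingale representation theorem for the jump measure, a discretisation of the volatility, and the stable limit theorem for triangular arrays from \cite{jacpro12}. For the infinite horizon they pass through three successive $L^2$ approximations. These rest on truncated negative moments of the increments of $Z$, which are obtained from a third order expansion of the jump density.

All of these ingredients can be avoided. Over a finite horizon, the obstacle is that the weight given to an increment of $Y$ is not known at the start of its interval. It disappears once the whole path of $Z$ is put into the initial $\si$-field. The leading error is then an It\^o integral whose integrand vanishes outside a small set of times, and its limit follows from the It\^o isometry. Over an infinite horizon, the assumption on the sampling frequency already makes the discretisation errors negligible when they are added up in absolute value. No cancellation between them has to be established, and a pathwise bound on the denominators replaces the expansion of the density.

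Section \ref{sec:set} fixes the model. Section \ref{sec:res} states the results and names the sources of the tools, and Section \ref{sec:proof} contains the proofs. For simulations we refer to \cite{vetyu2026}, as the estimator is theirs.

\section{Setting}\label{sec:set}

Let $(\Om,\mathscr F,(\mathscr F_t)_{t\ge0},\P)$ satisfy the usual conditions, and consider adapted processes
\begin{align*}
Y_t&=Y_0+Y^c_t+\sum_{s\le t}\De Y_s, & Y^c_t&=\int_0^ta_s\,ds+\int_0^t\si_s\,dW_s,\\
Z_t&=Z_0+Z^c_t+\sum_{s\le t}\De Z_s, & Z^c_t&=\int_0^ta'_s\,ds+\int_0^t\si'_s\,dW'_s,
\end{align*}
whose jumps are absolutely summable on bounded intervals and linked by \eqref{model}. The coefficients $a,a',\si,\si'$ are adapted and c\`adl\`ag, and $W,W'$ are independent Brownian motions. As usual, Brownian motions, L\'evy processes and compound Poisson processes are understood relative to the filtration, so their increments after time $t$ are independent of $\mathscr F_t$. The coefficients may depend on the past of $W$, $W'$ and $Z$.

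The noise is i.i.d.\ and independent of the rest of the model. Precisely, let $\mathscr H$ be the completed $\si$-field generated by $a,a',\si,\si',W,W'$ and $Z$. Given $\mathscr H$, the values of $\eta$ at the jump times of $Z$ are i.i.d.\ copies of a fixed bounded variable with mean zero, variance $\si_\eta^2$ and characteristic function $\varphi$.

The data are the increments $\De_i^nY$ and $\De_i^nZ$, $1\le i\le n$, where $\De_i^nX=X_{i\De_n}-X_{(i-1)\De_n}$ and $\De_n\to0$. We write $T_n=n\De_n$ and distinguish two regimes.

\begin{condition}[Finite time horizon]\label{condfin}
We have $\De_n=1/n$, and $Z$ is a driftless stable subordinator with index $0<\al<1$ and scale $\ga>0$. That is, $Z_t=\sum_{s\le t}\De Z_s$ is an increasing L\'evy process whose L\'evy measure $\nu$ is given by
\[
\nu((x,\infty))=C_{\al,\ga}x^{-\al},\qquad C_{\al,\ga}=\ga^\al\frac2\pi\sin\Big(\frac{\pi\al}2\Big)\Gamma(\al).
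\]
In this regime $N_n$ denotes $C_{\al,\ga}n^{\al\varpi}$, with $\varpi$ the threshold exponent chosen below.
\end{condition}

\begin{condition}[Infinite time horizon]\label{condinf}
We have $T_n\to\infty$ and $n\De_n^2\to0$, and $a,a',\si,\si'$ are bounded. The jump part of $Z$ is a compound Poisson process $\sum_{k\le R_t}\xi_k$ with the following properties.
\begin{itemize}
\item[(i)] $R$ is a Poisson process with deterministic mean function $\La_t=\int_0^t\la_s\,ds$, where $\max_{i\le n}\De_i^n\La=O(\De_n)$ and $\La_t/t\to\overline\la\in(0,\infty)$ as $t\to\infty$.
\item[(ii)] The $\xi_k$ are i.i.d.\ and independent of $R$, and $\P(|\xi_1|\le x)\le Cx^3$ for some $C$ and all $x>0$.
\end{itemize}
In this regime $N_n$ denotes $\overline\la T_n$.
\end{condition}

\begin{remark}
These conditions are weaker than those of \cite{vetyu2026}. For the finite horizon they assume in addition a H\"older condition on $\si$ in every $L^p$. For the infinite horizon they assume a moment of order greater than two for $\xi_1$ and an even density $f$ with $f(0)=0$ and three bounded, integrable derivatives. Then $f'(0)=0$, so $f(x)\le Cx^2$, and Condition \ref{condinf}(ii) follows.
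\end{remark}

\section{Main results}\label{sec:res}

Fix $0<\varpi<1$ and put $K_n=\De_n^\varpi$. Let $I_n=\{i\le n:|\De_i^nZ|>K_n\}$, and let $P_n$ be the number of its elements. The estimator is
\[
\hat\be_n=\frac1{P_n}\sum_{i\in I_n}\frac{\De_i^nY}{\De_i^nZ},
\]
with $\hat\be_n=0$ if $P_n=0$. Throughout, $G$ is a standard normal variable on an extension of the probability space, independent of $\mathscr F$. For $V\ge0$, the stable convergence $X_n\tols\sqrt V\,G$ is equivalent to
\begin{align}\label{stable}
\E\big[\zeta e^{\ii uX_n}\big]\longrightarrow\E\big[\zeta e^{-u^2V/2}\big]
\end{align}
for all real $u$ and all bounded, real, $\mathscr F$-measurable $\zeta$.

\subsection{The finite time horizon}

We begin with two laws of large numbers for the variables
\[
U_i^n=\frac{K_n}{\De_i^nZ}\one_{\{i\in I_n\}},\qquad 1\le i\le n,
\]
which are i.i.d.\ with values in $[0,1)$. Set $\kappa=\al/(\al+2)$.

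\begin{lemma}\label{lemfin}
Under Condition \ref{condfin} we have $\E[P_n]\sim N_n$ and, for $0\le t\le1$,
\[
\frac{P_n}{N_n}\pn1,\qquad \frac1{N_n}\sum_{i\le nt}(U_i^n)^2\pn\kappa t.
\]
\end{lemma}

The next statement contains Theorem 3.4 of \cite{vetyu2026}.

\begin{theorem}\label{thm1}
Assume Condition \ref{condfin}.
\begin{itemize}
\item[(i)] We have
\[
\hat\be_n-\be=O_\P\Big(\max\Big(n^{\frac{(2-\al)\varpi-1}2},n^{-\frac{\al\varpi}2}\Big)\Big).
\]
In particular, $\hat\be_n$ is consistent if $\varpi<\frac1{2-\al}$.
\item[(ii)] If $\varpi>\frac12$, then
\[
n^{\frac{1-(2-\al)\varpi}2}(\hat\be_n-\be)\tols\sqrt{\frac{\al}{(\al+2)C_{\al,\ga}}\int_0^1\si_s^2\,ds}\;G.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Adding jumps to the initial $\si$-field is a familiar device in high-frequency statistics; see \cite{jacpro12}. It rests on the independence of a Brownian motion and a Poisson measure in a common filtration \citep[Section II.6]{ikewat1989}. The limit of the resulting integral is given by Lemma \ref{lemint}, an easy case of a theorem of \cite{rootzen1980}; see also \cite{linroo2013}. Both facts are proved below. For the second we use the classical idea of deriving stable convergence from the weak convergence of a complex martingale to one, as in Chapter 3 of \cite{halhey1980}.
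\end{remark}

The limit law for $\varpi\le\frac12$ is not determined in \cite{vetyu2026}; see their Remark 3.5(ii). It takes only a few more lines, which are not needed for either theorem.

\begin{proposition}\label{prop}
Assume Condition \ref{condfin} and $\varpi\le\frac12$. Then
\[
\sqrt{N_n}(\hat\be_n-\be)\tol\sqrt{\si_\eta^2+\one_{\{\varpi=1/2\}}\,\kappa\int_0^1\si_s^2\,ds}\;G.
\]
\end{proposition}

\subsection{The infinite time horizon}

Here we work on a single event on which the threshold makes no mistake at all. Let
\[
\Om_n=\Big\{\max_{i\le n}\De_i^nR\le1,\quad\max_{i\le n}|\De_i^nZ^c|\le K_n,\quad|\xi_k|>2K_n\text{ for all }k\le R_{T_n}\Big\}
\]
and $L_t=\sum_{k\le R_t}|\xi_k|^{-1}$.

\begin{lemma}\label{leminf}
Assume Condition \ref{condinf} and $\frac13\le\varpi<\frac12$. Then $\P(\Om_n)\to1$. On $\Om_n$ we have $I_n=\{i\le n:\De_i^nR=1\}$ and $P_n=R_{T_n}$, as well as
\[
|\De_i^nZ|^{-1}\le2\De_i^nL\qquad\text{for all }i\in I_n.
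\]
\end{lemma}

The next statement contains Theorem 3.8 of \cite{vetyu2026}.

\begin{theorem}\label{thm2}
Assume Condition \ref{condinf} and $\frac13\le\varpi<\frac12$. Then
\[
\sqrt{N_n}(\hat\be_n-\be)\tol\mathcal N(0,\si_\eta^2).
\]
\end{theorem}

\begin{remark}
Exact detection of the jump intervals by a threshold goes back to \cite{mancini2009} and is used for jump regressions by \cite{lietal2017}. \citet[Remark 3.9]{vetyu2026} mention it as well, and they observe that their limit agrees with that of an oracle who sees the jumps. Our proof turns this observation into the pathwise inequality \eqref{oracle}.
\end{remark}

\section{Proofs}\label{sec:proof}

We take $n$ large and write $C$ for constants which depend on neither $i$ nor $n$.

\subsection{Proof of Lemma \ref{lemfin}}

We use two textbook facts: $Z_t$ has the law of $t^{1/\al}Z_1$, and $\P(Z_1>x)\sim C_{\al,\ga}x^{-\al}$ as $x\to\infty$ \citep[Theorem 1.2]{nolan2020}. For $0<u\le1$ they give
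\[
\P(0<U_1^n<u)=\P\big(Z_1>n^{1/\al-\varpi}/u\big)\sim u^\al N_n/n.
\]
The case $u=1$ is $\E[P_n]\sim N_n$. Moreover, the law of $U_1^n$ given $U_1^n>0$ converges weakly to the law on $[0,1]$ with distribution function $u^\al$, whose second moment is $\kappa$. Hence $\E[(U_1^n)^2]\sim\kappa N_n/n$, and the expectations of both statistics converge to the asserted limits. By independence, both variances are at most $\E[P_n]/N_n^2\to0$. \qed

\subsection{Proof of Theorem \ref{thm1}}

We need the following lemma, which is proved at the end of this subsection.

\begin{lemma}\label{lemint}
Let $W$ be a Brownian motion for a filtration $(\mathscr G_t)$ in $\mathscr F$, and let $\psi^n$ be progressively measurable processes with square integrable paths. Suppose that
\[
\int_0^1(\psi_s^n)^2\,ds\pn V<\infty\qquad\text{and}\qquad\E\int_0^1\one_{\{\psi_s^n\ne0\}}\,ds\longrightarrow0.
\]
Then $\int_0^1\psi_s^n\,dW_s\tols\sqrt V\,G$.
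\end{lemma}

\textit{Step 1: Decomposition.} For $(i-1)/n<s\le i/n$ put
\[
h_s^n=\sqrt{\frac n{N_n}}\,U_i^n,\qquad w_s^n=\frac1{\sqrt{N_n}}\frac{\De Z_s}{\De_i^nZ}\one_{\{i\in I_n\}}.
\]
By \eqref{model},
\begin{align}\label{decomp}
\frac{P_n}{\sqrt{N_n}}(\hat\be_n-\be)=n^{\varpi-\frac12}B_n+S_n,\qquad B_n=\sum_{i=1}^nh^n_{i/n}\De_i^nY^c,\quad S_n=\sum_{s\le1}w_s^n\eta_s.
\end{align}
The weights $w_s^n$ lie in $[0,N_n^{-1/2}]$ and add up to $P_nN_n^{-1/2}$. Therefore
\begin{align}\label{vn}
v_n:=\sum_{s\le1}(w_s^n)^2\le\frac{P_n}{N_n},
\end{align}
and conditioning on $\mathscr H$ gives $\E[S_n^2]=\si_\eta^2\E[v_n]=O(1)$. On $\{P_n>0\}$, \eqref{decomp} can be written as
\[
n^{\frac{1-(2-\al)\varpi}2}(\hat\be_n-\be)=C_{\al,\ga}^{-1/2}\,\frac{N_n}{P_n}\big(B_n+n^{\frac12-\varpi}S_n\big).
\]
As $P_n/N_n\pn1$, both parts of the theorem follow once we show, for every $0<\varpi<1$, that
\begin{align}\label{Bn}
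B_n\tols\sqrt V\,G,\qquad V=\kappa\int_0^1\si_s^2\,ds.
\end{align}

\textit{Step 2: $B_n$ as an It\^o integral.} For real $u,v$, the processes $e^{\ii uW_t}/\E[e^{\ii uW_t}]$ and $e^{\ii vZ_t}/\E[e^{\ii vZ_t}]$ are bounded martingales on $[0,1]$. One is continuous and the other has finite variation, so their product is a martingale too. This means that
\[
\E\big[e^{\ii u(W_t-W_s)+\ii v(Z_t-Z_s)}\,\big|\,\mathscr F_s\big]=\E\big[e^{\ii uW_{t-s}}\big]\,\E\big[e^{\ii vZ_{t-s}}\big],\qquad s\le t\le1.
\]
Iterating along partitions of $[s,1]$, we see that $\mathscr F_s$, $(W_t-W_s)_{s\le t\le1}$ and $(Z_t-Z_s)_{s\le t\le1}$ are mutually independent. Thus $W$ remains a Brownian motion for the usual augmentation $(\mathscr G_t)$ of $\mathscr F_t\vee\si(Z_r:r\le1)$. The integral $\int\si\,dW$ is the same in both filtrations, being the limit of the same Riemann sums. Since $h^n$ is $\mathscr G_0$-measurable,
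\[
B_n=\int_0^1h_s^na_s\,ds+\int_0^1h_s^n\si_s\,dW_s.
\]

\textit{Step 3: The limit.} The set $\{s:h_s^n\ne0\}$ has length $P_n/n$, and $\E[P_n]/n\sim N_n/n\to0$ because $\al\varpi<1$. So the drift integral is bounded in absolute value by $\sup_{s\le1}|a_s|\,P_n/\sqrt{nN_n}\pn0$, and $\psi^n=h^n\si$ satisfies the second hypothesis of Lemma \ref{lemint}.

For the first hypothesis, Lemma \ref{lemfin} gives $\int_0^t(h_s^n)^2\,ds\pn\kappa t$ for each $t$, as an incomplete interval contributes at most $1/N_n$. Every subsequence has a further one along which this convergence holds almost surely for all rational $t$. Along it, the measures $(h_s^n)^2\,ds$ on $[0,1]$ converge weakly to $\kappa\,ds$ almost surely. A c\`adl\`ag path is bounded and continuous outside a countable set, and therefore
\[
\int_0^1(h_s^n)^2\si_s^2\,ds\pn\kappa\int_0^1\si_s^2\,ds.
\]
Lemma \ref{lemint} now yields \eqref{Bn}. \qed

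\subsubsection{Proof of Lemma \ref{lemint}}

Let $M_t^n=\int_0^t\psi_s^n\,dW_s$ and $V_t^n=\int_0^t(\psi_s^n)^2\,ds$, and fix $u$ and $\zeta$ as in \eqref{stable}. Suppose first that $V_1^n\le c$ for a constant $c$. Then $\mathcal E^n=\exp(\ii uM^n+u^2V^n/2)$ is bounded by $e^{u^2c/2}$, and It\^o's formula gives $\mathcal E_1^n-1=\ii u\int_0^1\mathcal E_s^n\psi_s^n\,dW_s$.

The integrals $\int_0^1g_s\,dW_s$ with $g$ progressively measurable and $\E\int_0^1g_s^2\,ds<\infty$ form a closed subspace of $L^2(\Om,\mathscr F,\P)$. Choose $g$ such that its integral is the orthogonal projection of $\zeta'=\zeta e^{-u^2V/2}$ on this subspace. By the It\^o isometry and the Cauchy--Schwarz inequality,
\[
\big|\E[\zeta'(\mathcal E_1^n-1)]\big|^2=u^2\Big|\E\int_0^1g_s\mathcal E_s^n\psi_s^n\,ds\Big|^2\le u^2c\,e^{u^2c}\,\E\int_0^1g_s^2\one_{\{\psi_s^n\ne0\}}\,ds.
\]
This tends to zero, since a fixed integrable function is integrated over sets of vanishing measure. Together with $V_1^n\pn V$ and bounded convergence we get
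\[
\E\big[\zeta e^{\ii uM_1^n}\big]=\E\big[\zeta e^{-u^2V_1^n/2}\mathcal E_1^n\big]=\E[\zeta'\mathcal E_1^n]+o(1)\longrightarrow\E[\zeta'],
\]
which is \eqref{stable}.

In general, stop $M^n$ when $V^n$ reaches $c$. The case just treated applies with the limit $V\wedge c$, and $M_1^n$ is unchanged on $\{V_1^n<c\}$. The two sides of \eqref{stable} therefore differ asymptotically by at most $3\|\zeta\|_\infty\P(V\ge c)$. Let $c\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop}}

The idea is the well-known principle that a large increment of a heavy-tailed process comes from one jump. The Mecke equation \citep[Theorem 4.1]{laspen2018}, applied to the jumps of $Z$, states that $\E\sum_{s\le t,\,\De Z_s>0}F(\De Z_s,Z_t)=t\int\E[F(x,x+Z_t)]\,\nu(dx)$ for measurable $F\ge0$. Keeping only jumps larger than $K_n$ and using $\nu((K_n,\infty))=N_n$, we obtain
\[
\E[v_n]\ge\frac1{N_n}\int_{K_n}^\infty\E\Big[\Big(\frac x{x+Z_{1/n}}\Big)^2\Big]\nu(dx)\ge\E\big[(1+n^{\varpi-1/\al}Z_1)^{-2}\big]\longrightarrow1.
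\]
By \eqref{vn} and Lemma \ref{lemfin}, the variable $P_n/N_n-v_n$ is non-negative with mean tending to zero. Hence $v_n\pn1$. Since $w_s^n\le N_n^{-1/2}$ and $\log\varphi(x)=-\si_\eta^2x^2/2+o(x^2)$ as $x\to0$,
\[
\E\big[e^{\ii uS_n}\,\big|\,\mathscr H\big]=\prod_{s\le1}\varphi(uw_s^n)\pn e^{-u^2\si_\eta^2/2}.
\]
So $S_n$ is asymptotically $\mathcal N(0,\si_\eta^2)$ and asymptotically independent of the $\mathscr H$-measurable variable $B_n$. The claim follows from \eqref{decomp} and \eqref{Bn}. \qed

\subsection{Proof of Lemma \ref{leminf}}

We have $\P(\De_i^nR\ge2)\le(\De_i^n\La)^2$, and $\E|\De_i^nZ^c|^q\le C_q\De_n^{q/2}$ for $q\ge2$ by the Burkholder--Davis--Gundy inequality. The expected number of $k\le R_{T_n}$ with $|\xi_k|\le2K_n$ is at most $C\La_{T_n}K_n^3$. Taking $q=2/(\frac12-\varpi)$, we obtain
\[
\P(\Om\setminus\Om_n)\le Cn\big(\De_n^2+\De_n^{q(\frac12-\varpi)}+\De_n^{1+3\varpi}\big)\le Cn\De_n^2\longrightarrow0.
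\]
On $\Om_n$, an interval without a jump has $|\De_i^nZ|\le K_n$. Any other interval contains exactly one jump $\xi_k$, and then $\De_i^nL=|\xi_k|^{-1}$ and $|\De_i^nZ|\ge|\xi_k|-K_n>|\xi_k|/2>K_n$. \qed

\subsection{Proof of Theorem \ref{thm2}}

\textit{Step 1: A pathwise bound.} Let $\tau_1<\tau_2<\dots$ be the jump times of $R$. If $\tau_k$ is the only one in the $i$th interval, then \eqref{model} gives
\[
\De_i^nY-(\be+\eta_{\tau_k})\De_i^nZ=\De_i^nY^c-(\be+\eta_{\tau_k})\De_i^nZ^c.
\]
On $\Om_n$, divide by $\De_i^nZ$ and sum over $i\in I_n$. Since $\eta$ is bounded, Lemma \ref{leminf} shows that on this event
\begin{align}\label{oracle}
\Big|R_{T_n}(\hat\be_n-\be)-\sum_{k\le R_{T_n}}\eta_{\tau_k}\Big|\le CD_n,\qquad D_n=\sum_{i=1}^n\big(|\De_i^nY^c|+|\De_i^nZ^c|\big)\De_i^nL.
\end{align}

\textit{Step 2: The mean of $D_n$.} Condition \ref{condinf}(ii) gives $m:=\E|\xi_1|^{-1}\le1+C\int_1^\infty y^{-3}dy<\infty$. Hence $L-m\La$ is a martingale and $\E[\De_i^nL]\le C\De_n$. The drifts thus contribute at most $C\De_n^2$ to the mean of each summand of $D_n$.

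For the Brownian parts, which may depend on $L$, let $r=(i-1)\De_n\le t\le i\De_n$ and put $M_t=\int_r^t\si_s\,dW_s$ and $A_t=L_t-L_r$. Integration by parts shows that
\[
M_t^2A_t-\int_r^t\big(m\la_sM_s^2+\si_s^2A_s\big)\,ds
\]
is a local martingale starting at zero. Both $\E[M_s^2]$ and $\E[A_s]$ are at most $C\De_n$, so localisation and Fatou's lemma give $\E[M_t^2A_t]\le C\De_n^2$. By the Cauchy--Schwarz inequality,
\[
\E\big[|M_t|A_t\big]\le\big(\E[M_t^2A_t]\,\E[A_t]\big)^{1/2}\le C\De_n^{3/2}.
\]
The same holds with $\si'$ and $W'$ in place of $\si$ and $W$. Consequently
\[
\frac{\E[D_n]}{\sqrt{N_n}}\le C\frac{n\De_n^{3/2}}{\sqrt{n\De_n}}=C\sqrt{n\De_n^2}\longrightarrow0.
\]

\textit{Step 3: The limit.} The variable $R_{T_n}$ is Poisson with mean $\La_{T_n}\sim N_n\to\infty$. So $R_{T_n}/N_n\pn1$, and $N_n^{-1/2}\sum_{k\le R_{T_n}}\eta_{\tau_k}$ has the characteristic function
\[
\exp\Big(\La_{T_n}\big(\varphi(u/\sqrt{N_n})-1\big)\Big)\longrightarrow e^{-u^2\si_\eta^2/2}.
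\]
Divide \eqref{oracle} by $\sqrt{N_n}$. As $\P(\Om_n)\to1$, Slutsky's lemma completes the proof. \qed

\end{document}
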